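# A Logarithmic Barrier for Projected Gradient in Noisy Isotropic Total Variation Inpainting with Random Masks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fadili and Peyré observed that projected gradient descent on a total variation ball converges linearly for inpainting, and suggested that the randomness of the mask is the reason. We show that on large noisy images randomness has the opposite effect. Take any image with N pixels and values in [0,1], add Gaussian noise of any fixed level, and erase pixels independently with any fixed probability. Assume that the radius of the isotropic ball and the optimal value are at least proportional to N. With probability tending to one, the mean square distance from the ℓ-th unit-step iterate to the solution set exceeds c(log 2ℓ)^(−C) for all ℓ ≤ exp(N^c). Over the same range, the exponent in the worst-case bound O(1/ℓ) on the objective is sharp. The same distance bound holds for unit-step FISTA on the penalized problem, whose exponent 2 is also sharp. In contrast, polylogarithmically many iterations suffice if a third of the pixels is erased periodically, or if the total variation is anisotropic and the erasure probability is below the percolation threshold.**

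***Index Terms*—Total variation, projection, inpainting, random mask, projected gradient, convergence rate, lower bounds.**

## I. Introduction

Total variation (TV) inpainting restores an image of $N=n\times n$ pixels from noisy values $y$, known outside a set $\Omega$ and set to zero on $\Omega$, by solving

$$\min_{\|f\|_{\rm TV}\le\tau}F(f),\qquad F(f)=\tfrac12\|\Phi f-y\|^2. \tag{1}$$

Here $\Phi$ sets the pixels of $\Omega$ to zero. With $\Phi^\perp={\rm Id}-\Phi$, the unit-step projected gradient descent of Fadili and Peyré [1] reads

$$f^{(\ell)}={\rm Proj}_{\{\|\cdot\|_{\rm TV}\le\tau\}}\big(y+\Phi^\perp f^{(\ell-1)}\big). \tag{2}$$

Their guarantee is $O(1/\ell)$ on the objective, but their experiment with a random mask and Gaussian noise shows linear convergence of the iterates. They propose that compressed sensing arguments should explain this, and leave the question open [1, Section VI-C].

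**Linear rates on a fixed problem.** Linear convergence of forward-backward schemes is known for soft thresholding [2], under partial smoothness and non-degeneracy [3], and under error bounds [4], [5]. These techniques show that (2) converges linearly for every mask (Proposition 1), but they do not control how the rate depends on $N$.

**Rates that do not depend on the size.** Compressed sensing provides such control. For suitable random operators, projected gradient contracts by a fixed factor, down to the statistical precision when there is noise [6], [7]. For TV, grid-independent rates are known in sublinear form [8], and in linear form for conditional gradient methods under structural assumptions on the solution [9].

**Lower bounds on typical data.** The classical lower bounds use specially designed objectives [10]. Sublinear rates have also been identified for random quadratics [11] and for problems over measures [12]. We prove lower bounds in the model of the experiment in [1], for every clean image with values in $[0,1]$. If $\tau$ and the optimal value are at least proportional to $N$, Theorem 1 shows that with probability tending to one:

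- the mean square distance to the solution set decays no faster than a power of $1/\log\ell$, up to $\ell=\exp(N^c)$;
- during all that time, some pixel is wrong by at least the whole dynamic range of the clean image;
- the exponent of the $O(1/\ell)$ guarantee cannot be improved.

Theorem 2 treats a multi-step scheme on the penalized problem. Propositions 2 and 3 show that the slowness disappears with a suitable periodic mask, or with anisotropic TV below the percolation threshold.

**Method.** We build a local configuration of $O(J)$ pixels that squares a small force $J$ times. The result is the only net force acting on a group of missing pixels. The squaring survives small perturbations of all the data, so the configuration occurs with probability at least $e^{-CJ}$, and it takes at least $\exp(c2^J)$ iterations to relax.

Three ideas are borrowed. Repeated squaring is the classical source of ill-conditioning in conic programs [13]. Freely moving flat regions are known in least gradient problems [14]. The dominance of rare regions is familiar from disordered systems [15].

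## II. Notation and elements of convex analysis

The *triangle* with base $p=(i,j)$ is $T(p)=\{p,p+e_1,p+e_2\}$. As in [1],

$$\nabla f[p]=(f[p+e_1]-f[p],\ f[p+e_2]-f[p]),\qquad \|f\|_{\rm TV}=\sum_p|\nabla f[p]|,$$

where $|\cdot|$ is the Euclidean norm and differences that leave the image are zero. We call $u$ a *dual field* of $f$ if $|u[p]|\le1$ and $u[p]\cdot\nabla f[p]=|\nabla f[p]|$ for all $p$. The subgradients of TV at $f$ are the images $\nabla^*u$ with $u$ a dual field, and $\|\nabla^*u\|_\infty\le4$.

Let $S$ be the solution set of (1) and $F^\star$ its optimal value. Clipping an image to an interval does not increase its TV. Hence $S\neq\emptyset$, and the iterates stay in any interval containing the values of $y$ and $f^{(0)}$. We assume $\tau>0$ and $F^\star>0$.

For $f^\star\in S$, the optimality conditions read

$$n_\ell:=y+\Phi^\perp f^{(\ell-1)}-f^{(\ell)}=\lambda_\ell\nabla^*u_\ell,\qquad n^\star:=y-\Phi f^\star=\lambda^\star\nabla^*u^\star. \tag{3}$$

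Here $u_\ell$ and $u^\star$ are dual fields of $f^{(\ell)}$ and $f^\star$, and

$$\lambda_\ell\tau=\langle n_\ell,f^{(\ell)}\rangle\ge0,\qquad \lambda^\star\tau=\langle n^\star,f^\star\rangle>0.$$

Neither $\Phi f^\star$ nor $\lambda^\star$ depends on the choice of $f^\star$. With $\mathcal L=F+\lambda^\star\|\cdot\|_{\rm TV}$, every feasible $f$ satisfies

$$F(f)-F^\star\ge\mathcal L(f)-\mathcal L(f^\star)=\tfrac12\|\Phi(f-f^\star)\|^2+\lambda^\star\sum_p\big(|\nabla f[p]|-u^\star[p]\cdot\nabla f[p]\big). \tag{4}$$

The iterate $f^{(\ell)}$ minimizes the 1-strongly convex function $F+\frac12\|\Phi^\perp(\cdot-f^{(\ell-1)})\|^2$ on the ball. So $F(f^{(\ell)})$ is non-increasing for $\ell\ge1$, and

$$2\big(F(f^{(\ell)})-F^\star\big)+\|f^{(\ell)}-f^\star\|^2\le\|f^{(\ell-1)}-f^\star\|^2. \tag{5}$$

In particular $F(f^{(\ell)})-F^\star\le\|f^{(0)}-f^\star\|^2/(2\ell)$.

We say that (2) has *rate* $\mu$ if $F-F^\star\ge\mu\,{\rm dist}(\cdot,S)^2$ at every iterate with $\ell\ge1$. By (5), the squared distance to $S$ is then divided by at least $1+2\mu$ at each step.

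## III. Linear Convergence

### A. Arbitrary Masks

The first statement follows the error bound argument of [4], [5].

**Proposition 1.** *For every mask, (2) has some rate $\mu>0$.*

*Proof:* Let $C_p=\mathbb R_+u^\star[p]$ if $|u^\star[p]|=1$, and $C_p=\{0\}$ otherwise. By (3) and (4), $S$ is the polyhedron defined by $\Phi f=\Phi f^\star$ and $\nabla f[p]\in C_p$ for all $p$. On bounded sets, $|v|-u^\star[p]\cdot v$ dominates a positive multiple of ${\rm dist}(v,C_p)^2$. Hoffman's lemma [16] bounds the distance to a nonempty polyhedron by a multiple of the violation of its constraints. We conclude with (4). ∎

### B. Two Cases with an Explicit Rate

In this subsection the values of $y$ and $f^{(0)}$ lie in an interval of length $D$, and $c>0$ is an absolute constant.

**Proposition 2.** *Suppose that $\Omega$ avoids the border of the image and that no triangle contains two missing pixels. Then (2) has rate $c\min(1,\lambda^\star/D)$.*

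*Proof:* The quadratic form $Q_p(v)=|v|^2-(u^\star[p]\cdot v)^2$ is nonnegative and vanishes at $\nabla f^\star[p]$. For an iterate $f$ we have $|\nabla f|\le\sqrt2D$. With $h=f-f^\star$, (4) therefore gives

$$F(f)-F^\star\ge\tfrac12\|\Phi h\|^2+\frac{\lambda^\star}{3D}\sum_pQ_p(\nabla h[p]).$$

For $x\in\Omega$, put $\alpha_1=u_1^\star[x-e_1]$, $\alpha_2=u_2^\star[x-e_2]$ and $\alpha_3=(u_1^\star+u_2^\star)[x]/\sqrt2$. These numbers lie in $[-1,1]$, and $\alpha_1+\alpha_2=\sqrt2\alpha_3$ by (3). They cannot all have modulus one. By compactness,

$$\sum_pQ_p(\nabla 1_x[p])=(1-\alpha_1^2)+(1-\alpha_2^2)+2(1-\alpha_3^2)$$

is bounded below by a positive absolute constant.

On the three triangles containing $x$ we have $h=h[x]1_x+\Phi h$. So $h[x]^2$ is at most a constant times the sum of $Q_p(\nabla h[p])+|\nabla\Phi h[p]|^2$ over these triangles. It remains to sum over $x$. ∎

**Proposition 3.** *Replace TV by the anisotropic total variation $\sum_p\|\nabla f[p]\|_1$. If the 4-connected components of $\Omega$ have at most $s\ge1$ pixels, then (2) has rate $c\min(1,\lambda^\star/D)/s$.*

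*Proof:* Section II carries over with the obvious change of norms. For a component $\Gamma$, let $V(x;g)$ be the variation on the edges touching $\Gamma$, with values $x$ on $\Gamma$ and $g$ on its neighbors. We need two facts.

First, by the coarea formula, a non-minimizer of $V(\cdot;g)$ has a descent direction $\pm1_A$, and the slope in that direction is an integer. So a minimizer $x'$ of $V(\cdot;g)+\frac12\|\cdot-x\|_\infty$ also minimizes $V(\cdot;g)$, and

$$\|x-x'\|_\infty\le2\big(V(x;g)-V(x';g)\big).$$

Second, let $x''$ minimize $V(\cdot;g')$ and let $\delta=\|g-g'\|_\infty$. By submodularity, $x''$ clipped between $x'-\delta$ and $x'+\delta$ still minimizes $V(\cdot;g')$.

Apply the first fact to an iterate $f$ on every component. This gives an image $f'$ with $\Phi f'=\Phi f$, whose values can be taken in the same interval. Using (4) for $f$ and $f'$,

$$F(f)-F^\star\ge\frac{\lambda^\star}2\sum_\Gamma\|f-f'\|_{\infty,\Gamma}+\tfrac12\|\Phi(f-f^\star)\|^2\ge\frac{\lambda^\star}{2sD}\|f-f'\|^2+\tfrac12\|\Phi(f-f^\star)\|^2.$$

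The second fact, applied to $f^\star$, gives $f''\in S$ with $\|f'-f''\|^2\le4s\|\Phi(f-f^\star)\|^2$. ∎

**Remark 1.** *For a bounded image with Gaussian noise, $D=O(\sqrt{\log N})$ with probability tending to one. If $F^\star\ge\kappa N$, then $\lambda^\star\ge\sqrt{\kappa/8}$ by (3).*

- *Proposition 2 covers the erasure of all interior pixels with $i+2j\equiv0 \pmod 3$. Then $O(\log^{3/2}N)$ iterations bring ${\rm dist}(f^{(\ell)},S)$ below $1/N$.*
- *For independent erasures below the site percolation threshold, cluster sizes have exponential tails [17], so $s=O(\log N)$. With anisotropic TV, $O(\log^{5/2}N)$ iterations then suffice.*

## IV. A Slow Configuration

### A. The Pattern

We define an image $a$ on $\mathbb Z^2$, together with a set of missing pixels. The parameters are an odd integer $J$, a height $H\in[6,J]$, a small $\rho\in(0,1/2]$ and a level $t\in[0,H/2]$.

```
 17   Z Z Z . . . . . . . . . . . . . .
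 16   Z Z Z Z . . . . . . . . . . . . .
 15   Z Z W Z Z . . . . . . . . . . . .
 14   Z Z W W Z Z . H . L . . . . . . .
 13   Z Z W W x H . H H L L . . . . . .
 12   Z Z W W x H H H H o L L . . . . .
 11   Z Z W W x o H H H o o L L . . . .
 10   Z Z W W x o o H H o o o L L . . .
  9   Z Z W W x o o o o o o o o L L . .
  8   Z Z W W x o o o o o o o o o L L .
  7   Z Z W W x o o o o o o o o o o L L
  6   Z Z W W x o o o o o H H H H H H .
  5   Z Z W W x o o o o o H H H H H H H
  4   Z Z W W x H o o o o o H H . . . .
  3   Z Z W W x . H o o o o o H H . . .
  2   Z Z W W x . . L L L L L L . . . .
  1   Z Z W W x . . L L L L L L L . . .
  0   . Z Z x x W . . . . . . . . . . .
```

Fig. 1. *A stage (Z, W, x) and the head (o, H, L). Columns run from $i=-4$ to $i=12$, and rows are labeled by $j$. The pixels x and o are missing. Dots belong to neither part.*

**Stages.** Stage 1 consists of the pixels Z and x, with value $-2$, and the pixels W, with value $-3$. Let $m(i,j)=(j+1,i+12)$. This map preserves triangles and their bases, and $m^2$ is the translation by $(13,13)$. For $k<J$, stage $k+1$ is the image of stage $k$ under $m$, with all values negated. The stages are disjoint.

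**Source and head.** The pixels $(-1,-1)$, $(0,-1)$, $(1,-1)$ form the source, and have values $2+\rho$, $2$, $2$. The head is placed once, next to stage $J$, by applying $m^{J-1}$ to Fig. 1. Its pixels o, H, L have values $t$, $H$, $-3$. Let $B$ be the set of pixels o. The seven leftmost pixels of $B$ are the *contacts*.

**Seal.** Let $R$ be the union of the squares $[-30,30]^2+(13k,13k)$ for $0\le k\le(J-1)/2$, with its top right pixel removed. A triangle $T(p)$ is *cut* if it meets both $R$ and its complement. It then has a pair of vertices on one side, and we attach two triangles to this pair:

| pair | attached triangles |
|---|---|
| $p,\ p+e_1$ | $T(p-e_2),\ T(p+e_1-e_2)$ |
| $p,\ p+e_2$ | $T(p-e_1),\ T(p-e_1+e_2)$ |
| $p+e_1,\ p+e_2$ | $T(p+e_1),\ T(p+e_2)$ |

The attached triangles share a pixel, cover the pair, and lie on the same side as the pair. The corner pixel was removed to ensure this last property. Their pixels get the value 4 inside $R$ and 5 outside.

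**Background.** Every other pixel has the value $(-1)^{i+j}$. Only $B$ and the copies of the pixels x are missing.

A triangle is *flat* if $a$ is constant on it. A *plateau* is the union of a maximal connected family of flat triangles of observed pixels, where triangles are linked when they share a pixel. The following properties are read off the construction.

- **(P1)** Plateaus have size bounded by an absolute constant. For the seal, this holds because its pieces alternate between the two sides along the staircase boundary of $R$. Every non-flat triangle has two values that differ by at least 1.
- **(P2)** In each stage, the pixels Z form one plateau. The pixels W other than the isolated one form another.
- **(P3)** Apart from the seven triangles to the left of the contacts, a non-flat triangle meeting $B$ has either two vertices in $B$ or two vertices in one plateau.

The *string* of stage 1 is $x_0=(-2,0)$, $x_1=(-1,0)$, and $x_i=(0,i-2)$ for $2\le i\le16$. Its two ends lie in Z and its other pixels are missing. The strings of the other stages are its images under the powers of $m$.

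For $0\le i\le15$, the triangle $T(x_i)$ is *spring* $i$. It consists of $x_i$, $x_{i+1}$ and a third pixel, its *apex*. Let $\varsigma_i$ be the sign of $a[{\rm apex}]-a[x_i]$.

- **(P4)** A missing pixel $x_i$ lies in springs $i-1$ and $i$, and in one more triangle, its *input*. The differences between $a[x_i]$ and the two other values of its input have the sign $\varsigma_i$. Moreover $\varsigma_1=\varsigma_2$.
- **(P5)** For $i\ge3$, the two other pixels of the input lie in the plateau W. The inputs of $x_1$ and $x_2$ are springs 13 and 14 of the previous stage. In stage 1, their other pixels belong to the source. The contacts are the apexes of springs 7 to 13 of stage $J$.

### B. A Reference Dual Field

Set $u^0=\nabla a/|\nabla a|$ on non-flat triangles and $u^0=0$ on the flat triangles of the plateaus. This does not depend on $t$. The next lemma shows that $B$ is in equilibrium at every level $t$.

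**Lemma 1.** *The field $u^0$ extends to the triangles contained in $B$ so that $|u^0|\le1$ and $\nabla^*u^0=0$ on $B$.*

*Proof:* Use the coordinates of Fig. 1, put $r=\sqrt2$, and define $\psi[i,j]$ by the following table. All entries are exact.

| $j\backslash i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 12 | | | | | 6r−5 | 5.5r−5 | | | | | |
| 11 | 4r−10 | 4.5r−10 | | | 6r−6 | 5r−5 | 4.5r−5 | | | | |
| 10 | 4r−9 | 5r−10 | 5.5r−10 | | 6r−7 | 1.2 | 4r−5 | 3.5r−5 | | | |
| 9 | 4r−8 | −2.1 | 6r−10 | 6r−9 | 6r−8 | 0.3 | −0.1 | 3r−5 | 2.5r−5 | | |
| 8 | 4r−7 | −1.2 | −0.9 | 6r−9 | 6r−8 | 0 | −0.6 | −1.4 | 2r−5 | 1.5r−5 | |
| 7 | 4r−6 | −0.4 | −0.3 | 0 | 6r−8 | 0 | −0.9 | −1.8 | −2.7 | r−5 | 0.5r−5 |
| 6 | 4r−5 | 0.4 | 0.3 | 0 | 0 | 0 | −1 | −2 | −3 | −4 | −5 |
| 5 | 4r−4 | 1.2 | 0.9 | 0.9 | 1 | 1 | | | | | |
| 4 | 4r−3 | 3.5r−3 | 3r−3 | 1 | 1.5 | 2 | 0.5r+2 | | | | |
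| 3 | | 3r−3 | 2.5r−3 | 1 | 1.8 | 2.6 | r+2 | 1.5r+2 | | | |
| 2 | | | 2r−3 | 2r−2 | 2r−1 | 2r | 2r+1 | 2r+2 | | | |

On the horizontal and vertical edges with an endpoint in $B$, set

$$u_1[i,j]=\psi[i,j-1]-\psi[i,j],\qquad u_2[i,j]=\psi[i,j]-\psi[i-1,j].$$

Then $\nabla^*u=0$ on $B$ identically. On the non-flat triangles, these components equal those of $u^0$, which are $0$, $\pm1$ or $\pm1/\sqrt2$. On the flat triangles with bases $(2,4)$, $(4,6)$ and $(4,8)$ we find $|u|=1$. On all other flat triangles $|u|^2<0.96$, the largest value being at $(9,7)$. ∎

### C. Exact Decoupling

Fix $0<\lambda_-\le\lambda_+$, a large $K\ge1$ and a small $\eta\le\min(1,\lambda_-/4)$. Let $R^+$ be the set of pixels within sup-distance 6 of $R$, and let $\lambda_0\in[\lambda_-,\lambda_+]$.

A *site* is a translate of $R^+$, lying in the interior of the image, on which $\Omega$ is the missing set of the pattern and

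$$|y-Ka-\lambda_0\nabla^*u^0|\le\eta\quad\text{at every observed pixel.} \tag{6}$$

In the rest of Section IV we work at a site, with $|\lambda-\lambda_0|\le2\eta$. Constants in $O(\cdot)$ depend only on $\lambda_\pm$.

**Lemma 2.** *Let $K$ be large enough and $\eta$ small enough in terms of $\lambda_\pm$. If $u$ is a dual field of an image $f$, and $y-f=\lambda\nabla^*u$ at the observed pixels, then $u=u^0$ on every cut triangle.*

*Proof:* We have $f=Ka+O(1)$ on the observed pixels of $R^+$. Let $P$ be a plateau of the seal. By (P1), $u=u^0+O(1/K)$ on the non-flat triangles meeting $P$. Let $u'$ be the restriction of $u$ to the flat triangles of $P$. By (6),

$$\nabla^*u'=(Ka-f)/\lambda+O(\eta+1/K)\quad\text{on }P.$$

Take the inner product with $f-\bar f$, where $\bar f$ is the mean of $f$ on $P$. The left side gives $v=\sum|\nabla f|$, summed over the flat triangles of $P$. Since $a$ is constant on $P$, the first term on the right contributes a nonpositive amount. Since $P$ is connected and of bounded size, we obtain $v\le O(\eta+1/K)\,v$.

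So $f$ is constant on $P$. On a cut triangle, $f$ thus takes equal values on the pair, and the third value is on the same side of them as for $a$. Hence $\nabla f$ is a positive multiple of $\nabla a$ there. ∎

For images on $R$, define the convex functions

$$\Psi(f)=\sum_{T(p)\subset R}|\nabla f[p]|+\sum_{T(p)\text{ cut}}u^0[p]\cdot\nabla(f1_R)[p],\qquad E(f)=\tfrac12\|\Phi f-y\|_R^2+\lambda\Psi(f).$$

In the situation of Lemma 2, the restriction of $\nabla^*u$ to $R$ belongs to $\partial\Psi(f)$, whatever the image contains outside the site.

### D. Repeated Squaring

**Proposition 4.** *There are absolute constants $C_0\ge1$ and $\rho_0>0$ with the following property. Let $0<\rho_1\le\rho\le\rho_0$, and let $K$ be large enough and $\eta$ small enough in terms of $\lambda_\pm$ and $\rho_1$ only. For each $t\in[0,H/2]$ there are an image $g$ on $R$ and a vector $b\ge0$ supported on the contacts such that*

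$$-\lambda b\in\partial E(g),\qquad g=Kt\text{ on }B,\qquad|g|\le3K\text{ on the strings},$$

$$H^{-2}(\rho/C_0)^{2^{J+1}}\le\|b\|_1\le(C_0\rho)^{2^{J+1}}. \tag{7}$$

*Proof:* Here $c$ and $C$ denote absolute constants. Let $g$ minimize $E$ among the images that are constant on each plateau, equal to $Kt$ on $B$, and within $K/10$ of $Ka$ on the missing pixels of the strings.

The values of the plateaus and of the other observed pixels are unconstrained. So $g=Ka+O(1)$ on observed pixels, and we take $K$ so large that this error is at most $\rho K/10$. Put $W_k=1$ for $k<J$ and $W_J=H$. The gradient of $g$ on a spring of stage $k$ then has norm between $K/2$ and $CKW_k$.

*Step 1: the constraints on the strings are inactive.* Let $z_k$ be the value of $g$ on the plateau Z of stage $k$. Let $Kh_k=\max_i|g[x_i]-z_k|$ on the string of that stage, and let $h_0=\rho$.

On spring $i$, write the components of the gradient as $\Delta=g[x_{i+1}]-g[x_i]$ and $d=g[{\rm apex}]-g[x_i]$. On the input of $x_i$, let $d$ be $g[x_i]$ minus the value at the base, and let $\Delta$ be the other component. In both cases

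$$|\nabla g|=|d|+X,\qquad X=\sqrt{\Delta^2+d^2}-|d|.$$

By (P4), the sum of the terms $|d|$ over the springs and inputs of stage $k$ does not depend on the missing values of its string.

Now replace these values by $z_k$, which is admissible. The terms $X$ of the springs drop to zero, and this saves at least $cKh_k^2/W_k$. By (P5), only two inputs can have $X\ne0$. On them $|\Delta|\le2Kh_{k-1}$, so $|\partial X/\partial d|\le Ch_{k-1}^2$, and the replacement costs at most $CKh_kh_{k-1}^2$. Minimality gives

$$h_k\le CW_kh_{k-1}^2,\qquad\text{hence}\qquad h_k\le W_k(C\rho)^{2^k}.$$

Since $W_k\le k$, for $\rho_0$ small both $h_k$ and $W_kh_{k-1}^2$ are at most $C\rho$ for all $k$. The constraints are therefore inactive.

*Step 2: two-sided bounds.* Fix a stage $k$. On spring $i$, let $w_i=|\nabla g|$, $s_i=\Delta/w_i$ and $c_i=\sqrt{1-s_i^2}$. On the input of $x_i$, let $\gamma_i=1-|d|/|\nabla g|$. Then $\gamma_i\ge0$, and $\gamma_i=0$ for $i\ge3$. Put $\beta_k=\gamma_1+\gamma_2$.

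Stationarity at $x_i$, and the equality of $g$ at the two ends of the string, give

$$s_i-s_{i-1}=\varsigma_i(1-c_i-\gamma_i),\qquad\sum_{i=0}^{15}w_is_i=0. \tag{8}$$

By Step 1, both $s=\max_i|s_i|$ and $W_k\beta_k$ are at most $C\rho$. The $s_i$ are neither all positive nor all negative, and $s_i^2/2\le1-c_i\le s_i^2$. So $s\le\beta_k+15s^2$, and hence $s\le2\beta_k$.

Inserting this in (8) and using $\varsigma_1=\varsigma_2$, we get for every $i\ge2$

$$\Big|s_i+\varsigma_1\frac{w_0\beta_k+w_1\gamma_2}{w_0+\dots+w_{15}}\Big|\le C\beta_k^2,\qquad\text{so}\qquad\frac{c\beta_k}{W_k}\le|s_i|\le2\beta_k.$$

Define $b=1-c_i$ at the apex of spring $i$ of stage $J$, for $7\le i\le13$. Put $\beta_{J+1}=\|b\|_1$, $\beta_0=\rho$ and $W_0=1$. By (P5) and the values of the source,

$$\frac{\beta_k^2}{C_0W_k^2}\le\beta_{k+1}\le C_0\beta_k^2,\qquad0\le k\le J.$$

This proves (7) by induction.

*Step 3: the subgradient.* Set $u=\nabla g/|\nabla g|$ on the non-flat triangles contained in $R$. Set $u=u^0$ on the cut triangles and on the flat triangles of $B$. By Step 1, $u=u^0+O(1/K)$ up to a further error $C\rho$.

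By stationarity, $\Phi g-y+\lambda\nabla^*u$ vanishes at the missing pixels of the strings and at the observed pixels outside plateaus. By (P3), $u=u^0$ on all triangles meeting $B$, except the seven springs. Their components toward the contacts are $c_i$ instead of 1. Lemma 1 then gives $\nabla^*u=-b$ on $B$.

On a plateau $P$, let $\zeta=(y-g)/\lambda-\nabla^*u$, computed with $u=0$ on its flat triangles. Stationarity says that $\zeta$ has zero sum. By (6), $\zeta$ is constant up to an error $C\rho+O(\eta+1/K)$, so it is itself of that size. As $P$ is connected and of bounded size, $\zeta=\nabla^*u'$ for a field $u'$ on its flat triangles with

$$|u'|\le C\rho+O(\eta+1/K)\le1.$$

Adding these fields to $u$ gives $-\lambda b\in\partial E(g)$. ∎

## V. Random Masks

Fix $q\in(0,1)$ and $\sigma>0$, and let $f_0\in[0,1]^N$ be any deterministic image. Each pixel belongs to $\Omega$ independently with probability $q$. The data are $y=\Phi(f_0+\varepsilon)$, where $\varepsilon$ is white Gaussian noise of variance $\sigma^2$, independent of $\Omega$. *With high probability* means with probability tending to one as $N\to\infty$, uniformly in $f_0$.

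### A. Counting the Sites

**Lemma 3.** *Given $\lambda_\pm$ and $\alpha>0$, there are $K$ and $\eta$ for which Lemma 2 applies, and such that for every $A\ge6$ there are $c,C,M_0>0$ with the following property. With high probability, for all $\lambda\in[\lambda_-,\lambda_+]$ and $M\in[M_0,\exp(N^c)]$, the image contains at least $N(\log M)^{-C}$ disjoint sites with $H=A\sqrt J$ and $|\lambda-\lambda_0|\le\eta$, at which Proposition 4 holds with*

$$M^{-1-2\alpha}\le\|b\|_1\le M^{-1}. \tag{9}$$

*Proof:* Choose $\theta\le\min(1/2,\rho_0)$ with $\theta^\alpha\le C_0^{-2}$. Take $K$ and $\eta$ as in Section IV, with $\rho_1=\theta^4/C_0$.

Round $M$ up to a power of two $M'$. Let $J$ be the largest odd integer with $\theta^{2^{J+1}}\ge1/M'$, and define $\rho$ by $(C_0\rho)^{2^{J+1}}=1/M'$. Then

$$\theta^4\le C_0\rho\le\theta,\qquad \rho/C_0\ge(C_0\rho)^{1+\alpha},\qquad J=\log_2\log M+O(1).$$

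For $M_0$ large we have $H\le J$, and (7) implies (9).

The set $R^+$ has $O(J)$ pixels. The target values in (6) are bounded, except for a bounded number that are $O(\sqrt J)$. So a given interior translate of $R^+$ is a site with probability at least $e^{-C'J}$.

The image contains at least $c'N/J^2$ disjoint translates, and the corresponding events are independent. The expected number of sites is thus at least $2N(\log M)^{-C}$, which exceeds $\sqrt N$ if $c$ is small. By Chernoff's bound, half the expectation is reached except with probability $\exp(-\sqrt N/8)$. We conclude by a union bound over the $O(N^c)$ values of $M'$ and a finite $\eta$-net of values $\lambda_0$. ∎

### B. The Multipliers

In (2), all pixels are coupled through $\lambda_\ell$, so this sequence must be controlled. Fix $\kappa>0$, and call $\tau$ *admissible* if

$$\tau\ge\kappa N\quad\text{and}\quad F^\star\ge\kappa N.$$

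**Remark 2.** *For small $\kappa$, a whole range of radii is admissible. With high probability there are $c_1N$ disjoint pairs of horizontally adjacent observed pixels whose data differ by at least 1, where $c_1=c_1(q,\sigma)>0$. If $\tau\le c_1N/2$, every feasible $f$ has $\|\Phi f-y\|_1\ge c_1N/2$. Hence $F^\star\ge c_1^2N/8$.*

**Lemma 4.** *There are positive $\lambda_\pm$ and $C$, depending only on $q,\sigma,\kappa$, such that with high probability, for all admissible $\tau$, all $f^\star\in S$ and all $f^{(0)}\in[0,1]^N$,*

$$\lambda_-\le\lambda^\star\le\lambda_+,\qquad\|f^\star\|^2\le CN,\qquad\sum_{\ell\ge1}(\lambda_\ell-\lambda^\star)^2\le C.$$

*Proof:* Let $I$ range over the maximal horizontal runs of missing pixels. With high probability every row contains an observed pixel. The rows are independent, so Chebyshev's inequality also gives $\sum|y|^3\le CN$ and $\sum_I|I|^3\le CN$ with high probability.

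By (3), $2\kappa N\le\|n^\star\|^2\le16(\lambda^\star)^2N$. Also $\lambda^\star\tau=\langle y-\Phi f^\star,\Phi f^\star\rangle\le\|y\|^2/4$. This proves the first claim. Since $|f^\star|\le|y|+4\lambda^\star$ at observed pixels, it follows that $\sum_{p\notin\Omega}|f^\star[p]|^3\le CN$.

Let $h=(f^\star)^3$. On a triangle, let $v$ be the value of $f^\star$ at the base, $v'$ the value farthest from $v$, and $\omega$ the largest modulus of the values. Then $\omega\le2|v|+|v'|$, so $v^2+vv'+v'^2\ge\omega^2/10$. Consequently

$$u^\star\cdot\nabla h\ge\omega^2|\nabla f^\star|/20\ge|\nabla h|/60.$$

As $\nabla^*u^\star$ vanishes on $\Omega$, we get $\|h\|_{\rm TV}\le60\langle\nabla^*u^\star,h\rangle\le CN$. Joining each run to an adjacent observed pixel gives $\sum_I\max_I|f^\star|^3\le CN$. By Hölder's inequality,

$$\sum_I|I|\max_I|f^\star|^2\le\Big(\sum_I|I|^3\Big)^{1/3}\Big(\sum_I\max_I|f^\star|^3\Big)^{2/3}\le CN.$$

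This proves the second claim.

The projection is firmly nonexpansive, so

$$\|f^{(\ell)}-f^\star\|^2+\|n_\ell-n^\star\|^2\le\|f^{(\ell-1)}-f^\star\|^2.$$

Thus $\|f^{(\ell)}\|^2\le CN$ and $\sum_\ell\|n_\ell-n^\star\|^2\le CN$. Finally, (3) gives

$$\langle n_\ell-n^\star,f^\star\rangle\le\tau(\lambda_\ell-\lambda^\star)\le\langle n_\ell-n^\star,f^{(\ell)}\rangle,$$

and the last claim follows from $\tau\ge\kappa N$. ∎

### C. Projected Gradient Descent

**Theorem 1.** *Let $q\in(0,1)$ and $\sigma,\kappa,\alpha>0$. There are $c,C>0$ such that the following holds with high probability. For every admissible $\tau$, every $f^{(0)}\in[0,1]^N$, every solution $f^\star$ of (1) and every $1\le\ell\le\exp(N^c)$, the iterates (2) satisfy*

$$\|f^{(\ell)}-f^\star\|_\infty\ge1,\qquad\frac{\|f^{(\ell)}-f^\star\|^2}N\ge\frac c{(\log2\ell)^C},\qquad\frac c{\ell^{1+\alpha}}\le\frac{F(f^{(\ell)})-F^\star}N\le\frac C\ell.$$

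*Proof:* The upper bound follows from (5) and Lemma 4. For the lower bounds, apply Lemma 3 with $\lambda=\lambda^\star$, $M=\max(\ell,M_0)$ and a constant $A$ chosen below. Consider one of the resulting sites, and restrict all images to $R$.

*The iterates stay low on $B$.* Take $g$ and $b$ from Proposition 4 with $t=0$. There is $\xi\in\partial\Psi(g)$ with

$$\lambda^\star\Phi\xi=y-\Phi g,\qquad\Phi^\perp\xi=-b,\qquad\|\xi\|^2\le16|R|.$$

Put $e^{(k)}=f^{(k)}-g$ and $d_k=\|\Phi^\perp e^{(k)}\|$.

Suppose that $|\lambda_k-\lambda^\star|\le\eta$. Then Lemma 2 and (3) give $n_k\in\lambda_k\partial\Psi(f^{(k)})$. By monotonicity of $\partial\Psi$,

$$0\le\langle n_k-\lambda_k\xi,e^{(k)}\rangle=\big\langle\Phi^\perp e^{(k-1)}-e^{(k)}+(\lambda^\star-\lambda_k)\Phi\xi+\lambda_kb,\ e^{(k)}\big\rangle.$$

We split this into missing and observed pixels, and apply Young's inequality to each part:

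$$d_k^2\le(d_{k-1}+\lambda_k\|b\|)^2+8|R|(\lambda_k-\lambda^\star)^2. \tag{10}$$

By Lemma 4, the $\lambda_k$ are bounded and only a bounded number of steps have $|\lambda_k-\lambda^\star|>\eta$. At such a step, (3) gives $d_k\le d_{k-1}+4\lambda_k\sqrt{|R|}$. Moreover $|R|=O(J)$, $d_0\le(3K+1)\sqrt{|R|}$ and $\ell\|b\|\le1$.

Iterating these bounds, and summing the last term of (10) with Lemma 4, we get $d_\ell\le C_1\sqrt J$, where $C_1$ does not depend on $A$. In particular

$$f^{(\ell)}\le C_1\sqrt J\quad\text{on }B. \tag{11}$$

*Every solution is high at some contact.* Choose $A=2C_1+6$, and take $g'$ and $b'$ from Proposition 4 with $t=H/2$. By (11), $g'-f^{(\ell)}\ge1$ on $B$. The subgradient inequality reads

$$E(f)\ge E(g')+\lambda^\star\langle b',g'-f\rangle\quad\text{for all }f.$$

By Lemma 2 and (3), $f^\star$ minimizes $E$. Taking $f=f^\star$ and then $f=f^{(\ell)}$ yields

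$$\langle b',f^\star-f^{(\ell)}\rangle\ge\|b'\|_1,\qquad E(f^{(\ell)})-E(f^\star)\ge\lambda^\star\|b'\|_1. \tag{12}$$

Since $b'\ge0$ and $b'\ne0$, we have $f^\star-f^{(\ell)}\ge1$ at some contact.

*Summing over the sites.* There are at least $N(\log M)^{-C}$ disjoint sites, which gives the two bounds on the distance.

For the objective, recall that $u^\star=u^0$ on cut triangles. So $E(f)-E(f^\star)$ is exactly the part of the right side of (4) carried by the pixels of $R$ and the triangles contained in $R$. All terms of (4) are nonnegative. Hence (9) and (12) give

$$F(f^{(\ell)})-F^\star\ge\lambda_-N(\log M)^{-C}M^{-1-2\alpha}.$$

Running the argument with $\alpha/3$ in place of $\alpha$ finishes the proof. ∎

**Remark 3.** *At $\ell=\lfloor\exp(N^c)\rfloor$, the theorem exhibits a feasible image whose objective is within $CN/\ell$ of the optimum, and which is at sup-distance at least 1 from $S$. So any rate $\mu$ in Proposition 1 is $O(N\exp(-N^c))$. This is a property of problem (1) itself: whatever the solver, an objective error of $N^{-100}$ does not ensure pixelwise accuracy.*

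### D. Multi-step Scheme

For a fixed $\lambda>0$, let $\mathcal L=F+\lambda\|\cdot\|_{\rm TV}$. Unit-step FISTA [18], with the usual rational momentum, starts from $z^{(0)}=f^{(0)}$ and computes

$$f^{(\ell)}={\rm prox}_{\lambda\|\cdot\|_{\rm TV}}\big(y+\Phi^\perp z^{(\ell-1)}\big),\qquad z^{(\ell)}=f^{(\ell)}+\frac{\ell-1}{\ell+2}\big(f^{(\ell)}-f^{(\ell-1)}\big). \tag{13}$$

**Theorem 2.** *Let $q\in(0,1)$ and $\sigma,\lambda,\alpha>0$. There are $c,C>0$ such that the following holds with high probability. For every $f^{(0)}\in[0,1]^N$, every minimizer $f^\star$ of $\mathcal L$ and every $1\le\ell\le\exp(N^c)$, the iterates (13) satisfy*

$$\|f^{(\ell)}-f^\star\|_\infty\ge1,\qquad\frac{\|f^{(\ell)}-f^\star\|^2}N\ge\frac c{(\log2\ell)^C},\qquad\frac{\mathcal L(f^{(\ell)})-\mathcal L(f^\star)}N\ge\frac c{\ell^{2+\alpha}}.$$

*Proof:* Apply Lemma 3 with $\lambda_\pm=\lambda$ and $M=\max(\ell^2,M_0)$. At a site, take $g$ and $b$ with $t=0$. We treat $\lambda b$ as a gradient error, in the manner of [19].

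Lemma 2 now applies at every step, so on $R$

$$G_k:=\Phi^\perp(z^{(k-1)}-f^{(k)})\in\partial E(f^{(k)}).$$

The function $\tilde E=E+\lambda\langle b,\cdot\rangle$ is minimized by $g$. Put

$$\varphi_k=\tilde E(f^{(k)})-\tilde E(g),\qquad e_k=\Phi^\perp(f^{(k)}-g),\qquad t_k=\frac{k+1}2,$$

and let $v_0=e_0$ and $v_k=e_k+(t_k-1)(e_k-e_{k-1})$. By (13), $v_k=v_{k-1}-t_kG_k$.

The subgradient $G_k+\lambda b$ of $\tilde E$ is supported on $\Omega$, so

$$\langle G_k+\lambda b,v_k\rangle\ge t_k\varphi_k-(t_k-1)\varphi_{k-1}.$$

Multiplying by $2t_k$ and using Young's inequality, we obtain

$$2t_k^2\varphi_k+\|v_k\|^2\le2t_k(t_k-1)\varphi_{k-1}+\big(\|v_{k-1}\|+t_k\lambda\|b\|\big)^2.$$

Since $t_1=1$ and $t_k(t_k-1)\le t_{k-1}^2$, induction gives

$$\big(2t_k^2\varphi_k+\|v_k\|^2\big)^{1/2}\le\|e_0\|+k^2\lambda\|b\|.$$

The vector $e_\ell$ is a convex combination of $v_1,\dots,v_\ell$, so $\|e_\ell\|\le\|e_0\|+\lambda$. This is (11), with a constant independent of $A$. The rest of the proof of Theorem 1 applies, with $\alpha/5$ in place of $\alpha$. ∎

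## Conclusion

Projected gradient for TV inpainting does converge linearly, as observed in [1], but it does so for every mask. On large noisy images with an admissible radius, a random mask destroys the rate. The unit-step isotropic scheme needs at least $\exp(N^c)$ iterations to reach pixelwise accuracy at any fixed erasure probability, while polylogarithmically many suffice when a third of the pixels is erased periodically.

These results are asymptotic. The sites require large noise values, so the constants are very small, and the theorems do not conflict with the $512\times512$ experiment of [1]. We assumed exact projections and a unit step, and treated the multi-step scheme only in penalized form. Whether the mean square error also has an upper bound $(\log\ell)^{-c}$, uniformly in $N$, remains open.
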